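\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb E}
\newcommand{\RN}{\mathcal R_N}
\newcommand{\one}{\mathbf 1}

\title{An Elementary Proof of the Convergence Rate of\\ Principal Component Highly Adaptive Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component highly adaptive (PC-HA) estimators compress the spline basis of the Highly Adaptive Lasso and keep its rate, which is $n^{-(2k+2)/(2k+3)}$ up to logarithms for splines of order $k$. The existing proof relies on the entropy theory of multivariate distribution functions, a general rate theorem for empirical risk minimizers and an oracle inequality for cross-validation. We give a short proof, for every order and dimension and for general losses, that cites none of these. Covering numbers are obtained by rounding polynomial coefficients on dyadic boxes. One comparison inequality then handles both a deterministic constraint and the cross-validated estimator, including its refit on the full sample.
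\end{abstract}

\section{Introduction}

The Highly Adaptive Lasso (HAL) fits a large dictionary of tensor product splines subject to an $L_1$ bound on the coefficients \cite{BL,vdL}. Garc\'ia Meixide, Wang, Schuler and van der Laan \cite{src} replace the dictionary by the principal components of its design matrix. Their main result, Theorem~1, says that the resulting PC-HA estimators retain the rate of HAL. Their Theorem~2 is a variant for losses that are not determined by the design points.

Their reduction from PC-HA to HAL is brief, and we keep it. The work lies in three results that they then invoke. We replace each by a direct argument.
\begin{enumerate}
\item \emph{The entropy of the spline class.} On a finite set, a spline mixture is a sum of polynomials supported on dyadic boxes. Large boxes are few, and small boxes carry small coefficients. Rounding therefore leaves few nonzero coefficients (Lemma~\ref{lem:cover}).
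\item \emph{The iterative rate theorem.} One symmetrization and one telescoping sum (Lemma~\ref{lem:process}) give a comparison rule: a function whose empirical risk is no larger than that of another has at most three times its excess risk, plus a remainder of the desired order. There is no peeling or iteration.
\item \emph{The oracle inequality.} The comparison rule holds on all folds at once. Applying it four times proves the cross-validation claim.
\end{enumerate}
The only probabilistic inputs are the inequalities of Jensen and Markov and the bound $\cosh t\le e^{t^2/2}$. The complete proof of the main theorem is in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\subsection{Statistical estimation problem}

Let $O_1,\dots,O_n$ be i.i.d.\ with law $P_0$ and empirical measure $P_n$. The target $\psi_0:[0,1]^d\to\mathbb R$ minimizes $P_0L(\psi)$, and $d_0(\psi,\psi')=P_0L(\psi)-P_0L(\psi')$. Fitting may use an approximation $L_n$ of $L$, with population minimizer $\psi_{0n}$ and excess risk
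\[
e(\psi)=P_0L_n(\psi)-P_0L_n(\psi_{0n}).
\]
If $L_n$ involves auxiliary draws independent of the sample, we condition on them. The integers $d\ge1$ and $k\ge0$ are fixed, and
\[
k^*=k+1,\qquad \rho_n=n^{-2k^*/(2k^*+1)}.
\]
The symbols $O^+$ and $O_P^+$ allow an extra power of $\log n$. As usual, minimizers are taken to exist and suprema to be measurable.

\subsection{Smoothness classes and starting working models}

A \emph{spline} is a product of $d$ factors. The $l$-th factor is either $x_l^j/j!$ with $0\le j\le k$, or $(x_l-u_l)_+^k/k!$ with $u_l\in[0,1]$. Here $(x-u)_+^0=\one\{x\ge u\}$. Let $D_M$ consist of the mixtures of splines by signed measures of total variation at most $M$. This is the spline form of the $k$-th order sectional variation ball \cite[Section~1.2]{src}. Its members are bounded by $M$.

A dictionary $\RN$ consists of splines $\phi_1,\dots,\phi_N$, whose knots may depend on the data. Put $\psi_{N,\beta}=\sum_j\beta_j\phi_j$ and $D_M(\RN)=\{\psi_{N,\beta}:\|\beta\|_1\le M\}$. Let $\psi_{N,0}=\psi_{N,\beta_0}$ minimize $P_0L_n$ over the span of the dictionary.

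\subsection{Historical context and related work}

Rates for $k=0$ \cite{BvdL,FGS} rest on entropy bounds for multivariate distribution functions \cite{BGL,Gao}. The bound for general $k$ used in \cite{src} is taken from \cite{vdL} and builds on that case. For $k=1$, the argument in \cite{KFG} extends \cite{BGL}, using duality of metric entropy and small ball probabilities for the integrated Brownian sheet. Those methods give better logarithmic factors than ours, but the theorem at hand leaves these factors unspecified.

Our tools have a long history. Dyadic piecewise polynomial approximation goes back to Birman and Solomjak \cite{BS}. Splitting an orthant into dyadic boxes is familiar from range searching \cite{Ben}, and deriving entropy bounds from sparse approximation is standard for mixed smoothness \cite{Tem}. Lemma~\ref{lem:process} is a version of the shifted process method \cite{Weg,LM}, and its proof adapts the offset symmetrization and chaining of \cite{LRS}; see also \cite[Lemma~5]{ZH}. Our contribution is the direct count in Lemma~\ref{lem:cover}, for all orders and arbitrary designs, and the treatment of the whole estimator by one comparison rule.

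A revision \cite{rev} of \cite{src} specializes to $k=0$ and squared error. It also works with a shifted process, which it bounds by bracketing and peeling. Its validation theorem, like the oracle inequality of \cite{vdV}, concerns fits on training data. We do not address its results on spectral truncation or its explicit powers of $\log n$. All numbered references to \cite{src} are to the March 2026 version.

\section{PC Highly Adaptive estimators}

Given design points $x^n=(x_1,\dots,x_{m_n})$, let $H=(\phi_j(x_i))_{i,j}$. Let the columns of $E$ be orthonormal eigenvectors for the nonzero eigenvalues of $H^\top H$. The PC working model consists of the functions $\theta_\alpha=\psi_{N,\beta(\alpha)}$, where $\beta(\alpha)=E\alpha$. Since $EE^\top$ projects onto the row space of $H$,
\begin{equation}\label{eq:interp}
\theta_{E^\top\beta}(x^n)=\psi_{N,\beta}(x^n)\qquad\text{for every }\beta .
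\end{equation}
Reweighting the design points by positive weights does not affect this identity.

Fix a norm $\|\cdot\|$, and let $\hat\theta_C$ minimize $P_nL_n$ over $\{\theta_\alpha:\|\alpha\|\le C\}$. The norms $\|\beta(\alpha)\|_1$, $\|\alpha\|_1$ and $\|\alpha\|_2$ give PC-HAGL, PC-HAL and PC-HAR.

For cross-validation, split the sample, independently of the data, into a fixed number $V\ge2$ of folds with sizes of order $n$. Let $P_{n,v}$ be the empirical measure of fold $v$. Let $\hat\theta_{v,C}$ minimize the empirical risk outside fold $v$ over the same set as $\hat\theta_C$. The selector $\hat C$ minimizes $\sum_vP_{n,v}L_n(\hat\theta_{v,C})$ over a set of candidate radii, which may be infinite. The cross-validated estimator is $\hat\theta_{\hat C}$.

\section{Convergence rates}

Write $\mathcal N$ for covering numbers with centers in the class. We say that a class $\mathcal G$, possibly depending on $n$, has \emph{spline entropy} if there are constants $B,a$ such that
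\begin{equation}\label{eq:entropy}
\log\mathcal N(\epsilon,\mathcal G,L^2(Q))\le B\,\epsilon^{-1/k^*}\log^a(3n/\epsilon),\qquad 0<\epsilon\le1,
\end{equation}
for every empirical measure $Q$ on at most $n$ points. Lemma~\ref{lem:cover} shows that $D_M$ has this property.

The following are Assumptions 2--4 of \cite{src}, with conventions explained after the theorem. Let $\mathcal F_M$ be a nonrandom class containing $D_M(\RN)$. One may take $D_M(\RN)$ itself for fixed knots, and $D_M$ otherwise.

\begin{assumption}[Loss]\label{a:loss}
There is an $a$, and for each $M$ a constant $B$, such that:
\begin{enumerate}
\item[(a)] $|L_n(\psi)|\le B$ and $P_0\{L_n(\psi)-L_n(\psi_{0n})\}^2\le Be(\psi)$ on $\mathcal F_M$;
\item[(b)] $\{L_n(\psi):\psi\in\mathcal F_M\}$ satisfies the entropy bound \eqref{eq:entropy};
\item[(c)] $L_n$ approximates $L$: on $\mathcal F_M$, each of $e(\psi)$ and $d_0(\psi,\psi_0)$ is at most $B$ times the other plus $B\rho_n\log^an$;
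\item[(d)] $P_nL_n(\psi_{N,\beta})$ depends on $\beta$ only through $\psi_{N,\beta}(x^n)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Starting model]\label{a:model}
For some $M_0$, $\psi_{N,0}\in D_{M_0}(\RN)$. Also, $d_0(\psi_{N,0},\psi_0)=O_P^+(\rho_n)$.
\end{assumption}

Let $r(n)$ be a sequence with $\sup_{\|\alpha\|\le r(n)}\|\beta(\alpha)\|_1=O(1)$. Let $\psi_{N,\beta_n}$ be the HAL fit, which minimizes $P_nL_n$ over $D_{M_0}(\RN)$, and put $\alpha_n^*=E^\top\beta_n$.

\begin{assumption}[Norm control]\label{a:norm}
$\|\alpha_n^*\|=O_P(r(n))$.
\end{assumption}

\begin{theorem}[Theorem 1 of \cite{src}]\label{thm:main}
Suppose Assumptions~\ref{a:loss}--\ref{a:norm} hold. Let $C_n=O_P(r(n))$, for example $C_n=Kr(n)$ with $K$ constant. On the event $\{\|\alpha_n^*\|\le C_n\}$:
\begin{enumerate}
\item[(i)] $d_0(\hat\theta_{C_n},\psi_{N,0})=O_P^+(\rho_n)$.
\item[(ii)] If $C_n$ is a candidate radius and $\hat C=O_P(r(n))$, then $d_0(\hat\theta_{\hat C},\psi_{N,0})=O_P^+(\rho_n)$.
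\end{enumerate}
Both statements also hold with $\psi_0$ in place of $\psi_{N,0}$.
\end{theorem}

The event expresses the choice, made in \cite[Appendix~B]{src}, of a radius large enough to admit $\alpha_n^*$. By Assumption~\ref{a:norm}, its probability is arbitrarily close to one for large $K$. The power of $\log n$ does not depend on $K$. Hence, by a diagonal argument, letting $K$ grow slowly enough removes the event at the price of one more logarithm.

We have made three conventions explicit. First, the loss conditions hold on a nonrandom class for each fixed $M$. The proof in \cite{src} uses them this way when it enlarges $M$ and passes to the full smoothness class. Second, condition (c) says what it means for $L_n$ to approximate $L$. It is automatic when $L_n=L$, the case written out in that proof. Third, the selected radius is of order $r(n)$, as is required for PC-HAR in \cite[Section~3.2]{src} and taken for PC-HAGL in \cite[Appendix~A]{src}. This is automatic if the largest candidate is of that order.

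The theorem is false if either of the last two conventions is dropped (Examples~\ref{ex:loss} and~\ref{ex:cv}). Remark~\ref{rem:oracle} proves what the usual oracle inequality gives for unrestricted radii.

\begin{corollary}
Theorem~\ref{thm:main} applies to PC-HAGL with $r(n)=1$. If $N=O(n)$, it applies to PC-HAR and PC-HAL with $r(n)=n^{-1/2}$. It then also applies with $r(n)=1$ to PC-HAL under the side constraint $\|\alpha\|_\infty\le C/n$ of \cite[Lemma~2]{src}.
\end{corollary}

Indeed, $\|\beta(\alpha)\|_1^2\le N\|\alpha\|_2^2\le N\|\alpha\|_1\|\alpha\|_\infty$. The last case uses the norm $\max(\|\alpha\|_1,n\|\alpha\|_\infty)$.

The same proof covers the variant without the sufficiency condition (d). Let $\tilde\alpha=E^\top\beta_0$, so that $\theta_{\tilde\alpha}$ interpolates $\psi_{N,0}$ on $x^n$.

\begin{assumption}[Sampled design]\label{a:iid}
The points $x_1,\dots,x_n$ are i.i.d.\ from a law $P_X$, and $d_0(\psi,\psi_{N,0})\le B(\log n)^aP_X(\psi-\psi_{N,0})^2$ on each $D_M(\RN)$, with $B=B(M)$. Moreover, $\|\beta(\tilde\alpha)\|_1=O_P(1)$.
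\end{assumption}

\begin{theorem}[cf.\ Theorem 2 of \cite{src}]\label{thm:iid}
Let $L_n=L$, and suppose Assumptions~\ref{a:loss}(a,b), \ref{a:model} and~\ref{a:iid} hold. Let $\alpha_{0,n}$ be either $\tilde\alpha$ or a minimizer of $P_0L(\theta_\alpha)$, and suppose $\|\alpha_{0,n}\|=O_P(r(n))$. Then the conclusions of Theorem~\ref{thm:main} hold with $\alpha_{0,n}$ in place of $\alpha_n^*$.
\end{theorem}

Both definitions of $\alpha_{0,n}$ occur in \cite[Sections 3.3 and 4]{src}. Under the first, the bound on $\|\beta(\tilde\alpha)\|_1$ is automatic. Under the second, it is absent from the printed statement but cannot be omitted (Example~\ref{ex:interp}). The proof there assumes $\|\beta_0\|_2=O(n^{-1/2})$, with $N=O(n)$ \cite[Lemma~5]{src}. This implies our bound, since $\|\beta(\tilde\alpha)\|_1\le\sqrt N\|\beta_0\|_2$.

\section{Notation index}

\begin{center}
\begin{tabular}{ll}
\hline
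$\rho_n$ & the rate $n^{-2k^*/(2k^*+1)}$, where $k^*=k+1$\\
$e(\psi)$ & excess risk under the fitting loss $L_n$\\
$D_M$, $D_M(\RN)$ & spline ball with all knots, and with the dictionary's knots\\
$\mathcal F_M$ & nonrandom class containing $D_M(\RN)$\\
$\hat\theta_C$, $\hat\theta_{v,C}$ & fits at radius $C$ on the full sample, and without fold $v$\\
$\alpha_n^*$, $\tilde\alpha$ & PC coefficients interpolating the HAL fit, and $\psi_{N,0}$\\
\hline
\end{tabular}
\end{center}

\appendix

\section{Two lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:cover}
Let $S\subset[0,1]^d$ have $m$ points, and let $\|f\|_S=\max_S|f|$. For $0<\epsilon\le1$,
\[
\log\mathcal N(\epsilon,D_M,\|\cdot\|_S)\le c(k,d,M)\,\epsilon^{-1/k^*}\log^{2d+1}(3m/\epsilon).
\]
\end{lemma}

\begin{proof}
Constant factors in the radius do not matter, so we may use centers outside the class. Sort the splines into $(k+2)^d$ types according to their monomial factors. Multiplication by a fixed monomial does not increase distances. It therefore suffices to cover, in each dimension up to $d$, the functions
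\[
f(x)=\int\prod_{l=1}^d(x_l-u_l)_+^k\,d\mu(u),\qquad |\mu|([0,1]^d)\le1 .
\]

\emph{Move to a grid.} Choose $J$ with $m/\epsilon<2^J\le2m/\epsilon$, and let $\Gamma=2^{-J}\{0,\dots,2^J-1\}$. If $k\ge1$, round every $x_l$ and $u_l$ down to $\Gamma$. This changes $f(x)$ by at most $kd\epsilon$. If $k=0$, replace $x_l$ by $2^{-J}\#\{y\in S:y_l\le x_l\}$ and $u_l$ by $2^{-J}\#\{y\in S:y_l<u_l\}$. For $x\in S$, the old relation $u_l\le x_l$ is equivalent to the new relation $u_l<x_l$. In both cases we may now assume that $x,u\in\Gamma^d$ and that the integrand is $\prod_l\one\{u_l<x_l\}(x_l-u_l)^k$.

\emph{Decompose.} Consider the half-open dyadic intervals of lengths $2^{-j}$, $0\le j<J$. If $u_l<x_l$, exactly one of them has $u_l$ in its left half and $x_l$ in its right half. Otherwise none does. For a box $I$ that is a product of such intervals, let $I^-$ and $I^+$ be the products of their left and right halves. Then
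\[
f=\sum_I\one_{I^+}\,p_I,\qquad p_I(x)=\int_{I^-}\prod_l(x_l-u_l)^k\,d\mu(u).
\]
Rescale $I$ to the unit cube, sending $x$ to $t$ and $u$ to $s$. If $I$ has volume $w$, the integrand becomes $w^k\prod_l(t_l-s_l)^k$. So $p_I$, as a polynomial in $t$, has $q=(k+1)^d$ coefficients, with absolute sum at most $2^{kd}w^k|\mu|(I)$.

The boxes come in $J^d$ shapes, and those of one shape partition $[0,1)^d$. A shape of volume $w$ thus contributes $q/w$ coefficients, with absolute sum at most $2^{kd}w^k$.

\emph{Round.} Round every coefficient toward zero to a multiple of $\eta=\epsilon/J^d$. A point lies in one box of each shape, so $f$ changes by at most $q\epsilon$. For each shape, the number of coefficients that remain nonzero is at most
\[
\min\{q/w,\ 2^{kd}w^k/\eta\}\le c\,(1/w)^{k/k^*}(w^k/\eta)^{1/k^*}=c\,\eta^{-1/k^*}.
\]
The position and value of each take $O(J)$ bits to specify. The rounded function is therefore determined by $O(J^{d+1}\eta^{-1/k^*})=O(J^{2d+1}\epsilon^{-1/k^*})$ bits.
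\end{proof}

\begin{lemma}\label{lem:process}
Let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from $P$. Let $\mathcal G$ be a nonrandom class of functions bounded in absolute value by $b$, with $0\in\mathcal G$. Suppose that $\log\mathcal N(\epsilon,\mathcal G,L^2(P_n))\le A\epsilon^{-p}$ for $1/n\le\epsilon\le1$, where $A\ge1$ and $0<p\le1$ are nonrandom. Then for $0<\lambda\le1/b$,
\[
\Ex\sup_{g\in\mathcal G}\{(P-P_n)g-2\lambda Pg^2\}\le c(b,\lambda)\,(A/n)^{2/(2+p)} .
\]
In particular, if $\mathcal G$ has spline entropy and $b,\lambda$ are fixed, the supremum is $O_P^+(\rho_n)$.
\end{lemma}

\begin{proof}
Put $\delta=(A/n)^{1/(2+p)}$. The supremum lies in $[0,2b]$, so we may assume $\delta\le1$. With $h_g=g-\lambda g^2$,
\[
(P-P_n)g-2\lambda Pg^2=(P-P_n)h_g-\lambda(P+P_n)g^2 .
\]
By Jensen's inequality, replacing $P$ by an independent copy of $P_n$ can only increase the expected supremum. Exchange the $i$-th observations of the two samples according to independent fair signs $\sigma_i$. This preserves their joint law and leaves the last term unchanged. Separating the two samples gives the bound
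\[
2\,\Ex\sup_g\{W(g)-\lambda\|g\|_n^2\},\qquad W(g)=\frac1n\sum_i\sigma_ih_g(O_i),\quad\|g\|_n^2=P_ng^2 .
\]

Condition on the observations. The map $y\mapsto y-\lambda y^2$ is $3$-Lipschitz on $[-b,b]$, so
\begin{equation}\label{eq:mgf}
\Ex\exp\bigl(t\{W(g)-W(g')\}\bigr)\le\exp\bigl(9t^2\|g-g'\|_n^2/(2n)\bigr).
\end{equation}
We combine this with the bound $\Ex\max_iY_i\le t^{-1}\log\sum_i\Ex e^{tY_i}$, valid for $t>0$.

Let $J$ be the largest integer with $2^{-J}\delta\ge\delta^2$, and note that $\delta^2\ge1/n$. For $0\le j\le J$, choose a $2^{-j}\delta$-net with at most $\exp(2^jn\delta^2)$ elements, and let $g_j$ be an element nearest to $g$. We have $\|g-g_J\|_n\le2\delta^2$ and $\|g\|_n^2\ge\|g_0\|_n^2/2-\delta^2$. Hence
\[
W(g)-\lambda\|g\|_n^2\le\Bigl\{W(g_0)-\frac\lambda2\|g_0\|_n^2\Bigr\}+\sum_{j=1}^J\{W(g_j)-W(g_{j-1})\}+(6+\lambda)\delta^2 .
\]
By \eqref{eq:mgf} with $g'=0$, the first term has exponential moment at most one at $t=\lambda n/9$. Its expected maximum is thus at most $9\delta^2/\lambda$. The $j$-th summand involves at most $\exp(2^{j+1}n\delta^2)$ pairs, each at distance at most $3\cdot2^{-j}\delta$. Optimizing $t$ bounds its expected maximum by $18\cdot2^{-j/2}\delta^2$. Summing over $j$ proves the inequality.

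For the last claim, take $p=1/k^*$ and $A=O(\log^an)$, and apply Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The radii $C_n$ and, in part (ii), $\hat C$ are $O_P(r(n))$. By the definition of $r(n)$, we can fix $M\ge M_0$ so that the PC balls of these radii lie in $\mathcal F_M$, outside an event of arbitrarily small probability. We work where this holds and $\|\alpha_n^*\|\le C_n$.

\paragraph{The comparison rule.}
The differences $g=L_n(\psi)-L_n(\psi')$, for $\psi,\psi'\in\mathcal F_M$, form a class with spline entropy. By Assumption~\ref{a:loss}(a),
\[
|g|\le2B,\qquad P_0g=e(\psi)-e(\psi'),\qquad P_0g^2\le2B\{e(\psi)+e(\psi')\}.
\]
Apply Lemma~\ref{lem:process} to each fold with $\lambda=1/(8B)$. Let $Z=O_P^+(\rho_n)$ be twice the largest of the $V$ suprema. Rearranging gives
\begin{equation}\label{eq:compare}
e(\psi)\le3e(\psi')+Z+2Q\{L_n(\psi)-L_n(\psi')\}\qquad\text{for all }\psi,\psi'\in\mathcal F_M,
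\end{equation}
where $Q$ is any $P_{n,v}$. Taking convex combinations, \eqref{eq:compare} also holds when $Q$ is $P_n$ or the empirical measure of a training sample.

\paragraph{A good feasible point.}
Put $\theta^*=\theta_{\alpha_n^*}$. As observed in \cite{src}, identity \eqref{eq:interp} and Assumption~\ref{a:loss}(d) give $P_nL_n(\theta^*)=P_nL_n(\psi_{N,\beta_n})\le P_nL_n(\psi_{N,0})$. By \eqref{eq:compare} and Assumptions~\ref{a:loss}(c) and~\ref{a:model},
\begin{equation}\label{eq:good}
e(\theta^*)\le3e(\psi_{N,0})+Z=O_P^+(\rho_n).
\end{equation}

\paragraph{Part (i).}
Since $\theta^*$ is feasible at radius $C_n$, \eqref{eq:compare} gives $e(\hat\theta_{C_n})\le3e(\theta^*)+Z$.

\paragraph{Part (ii).}
Write $\bar e(C)=V^{-1}\sum_ve(\hat\theta_{v,C})$. Averaging \eqref{eq:compare} over $v$ gives
\[
\bar e(C_n)\le3e(\theta^*)+Z,\qquad
\bar e(\hat C)\le3\bar e(C_n)+Z,\qquad
e(\hat\theta_{\hat C})\le3\bar e(\hat C)+Z .
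\]
The first inequality uses the training samples and the feasibility of $\theta^*$. The second uses $Q=P_{n,v}$ and the definition of $\hat C$. The third uses $Q=P_n$ and the fact that each $\hat\theta_{v,\hat C}$ is feasible for the full-sample problem at radius $\hat C$.

By \eqref{eq:good}, in both parts the estimator has $e(\hat\theta)=O_P^+(\rho_n)$, with a power of $\log n$ that does not depend on $M$. Assumption~\ref{a:loss}(c) transfers this to $d_0(\hat\theta,\psi_0)$. Subtracting $d_0(\psi_{N,0},\psi_0)=O_P^+(\rho_n)$ completes the proof.\qed

\begin{remark}[Unrestricted radii]\label{rem:oracle}
The usual oracle inequality \cite{vdV} bounds $\bar e(\hat C)$ in a different setting. There the fold fits depend only on their training samples, there are polynomially many candidates, and Assumption~\ref{a:loss}(a) holds for all the fits with one constant. In that setting, condition on a training sample and apply Lemma~\ref{lem:process} to the finite class of loss differences, with $A=O(\log n)$. This gives \eqref{eq:compare} for the fold fits with $Q=P_{n,v}$. Hence $\bar e(\hat C)\le3\bar e(C_n)+O_P^+(\rho_n)$, with no restriction on $\hat C$. Part (i), applied to the training samples, bounds $\bar e(C_n)$.
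\end{remark}

\section{Proof of Theorem \ref{thm:iid}}

Sufficiency was used only to obtain \eqref{eq:good}. So it is enough to show that $e(\theta_{\alpha_{0,n}})=O_P^+(\rho_n)$. Under either definition, $e(\theta_{\alpha_{0,n}})\le e(\theta_{\tilde\alpha})$.

Fix $M$ so that $\psi_{N,0}$ and $\theta_{\tilde\alpha}$ lie in $D_M(\RN)$ outside an event of arbitrarily small probability. The functions $g=(\psi-\psi')^2$, for $\psi,\psi'\in D_M$, take values in $[0,4M^2]$ and have spline entropy by Lemma~\ref{lem:cover}. Lemma~\ref{lem:process} with $\lambda=1/(16M^2)$ gives
\[
P_Xg\le\frac2n\sum_ig(x_i)+O_P^+(\rho_n)\qquad\text{uniformly in }g .
\]
As in \cite[Lemma~6]{src}, take $g=(\theta_{\tilde\alpha}-\psi_{N,0})^2$, for which the sum vanishes by \eqref{eq:interp}. Assumptions~\ref{a:iid} and~\ref{a:model} now give $e(\theta_{\tilde\alpha})=O_P^+(\rho_n)$.\qed

\section{Verification and role of the assumptions}

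Suppose that on $D_M$,
\[
|L_n(\psi)(o)-L_n(\psi')(o)|\le B\|\psi-\psi'\|_{T(o)},
\]
where the sets $T(o)$ have size bounded by a power of $n$. Lemma~\ref{lem:cover} with $S=\bigcup_iT(o_i)$ then proves Assumption~\ref{a:loss}(b), with no condition on the design distribution. This covers squared error with bounded outcomes, logistic loss, discrete hazards on a fixed time grid, and log-likelihoods with a Monte Carlo normalizing constant.

The examples below show that three conditions we made explicit cannot be dropped. In the first two, $O=\xi$ is a fair sign, the dictionary is $\{1\}$, the only design point is $0$, and $M_0=r(n)=1$. We write $t=\psi(0)$.

\begin{example}[Assumption~\ref{a:loss}(c)]\label{ex:loss}
Let $L=(t-1)^2$ and $L_n=(t-1)^2/n+\xi(t-1)/\sqrt n$. Then $\psi_0=\psi_{0n}=\psi_{N,0}=1$, and all other assumptions hold. The unconstrained empirical minimizer is $1-\sqrt n\,P_n\xi/2$. It lies in $[0,1/2]$ with probability bounded away from zero as $n\to\infty$. On that event, $d_0(\hat\theta_C,\psi_0)\ge1/4$ for every $C$.
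\end{example}

\begin{example}[The order of $\hat C$]\label{ex:cv}
Let $L_n=L=t^2+\xi t^3$, with candidate radii $1$ and $n$. Assumptions~\ref{a:loss}--\ref{a:norm} hold with $\psi_0=0$. With probability tending to $2^{-V}$, every fold mean of $\xi$ exceeds $2/n$. Then all fits at radius $n$ equal $-n$ and have negative validation risk. Fits at radius $1$ have nonnegative validation risk. So $\hat C=n$ and $d_0(\hat\theta_{\hat C},\psi_0)=n^2$.
\end{example}

\begin{example}[The bound on the interpolant]\label{ex:interp}
Let $d=k=1$, $\eta=2/\sqrt n$, and let $P_X$ be the point mass at $1$. The dictionary consists of $1$ and $n$ copies of $(x-1+\eta)_+$. Take the deterministic loss
\[
L(\psi)=\{\psi(1)-1\}^2+25\,|\psi(1)-\psi(0)|\,\{1/2-\psi(0)\}_+ ,
\]
with $\psi_0=\psi_{N,0}=1$. On $D_M(\RN)$ we have $|\psi(1)-\psi(0)|\le M\eta$. For large $n$, the second term is therefore at most the first, so $d_0(\psi,1)\le2P_X(\psi-1)^2$.

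The PC model consists of the vectors $\beta=t(1,\eta,\dots,\eta)$, with risk $(5t-1)^2+100|t|(1/2-t)_+$. This exceeds $1$ unless $t=0$. So the risk minimizer is $\alpha_{0,n}=0$, and every hypothesis of Theorem~\ref{thm:iid} holds except $\|\beta(\tilde\alpha)\|_1=O_P(1)$. Yet every fit has excess risk $1$.
\end{example}

\end{document}
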